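\documentclass[11pt]{article}
\usepackage{amsmath, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\OLR}{\overline{\mathbb{R}}}
\newcommand{\pend}{\hfill $\square$\medskip}

\title{Notes about the arithmetic of the extended reals:\\ one missing rule and a lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inequalities are studied which hold identically in the extended real numbers and involve inf-addition, sup-addition, their residuations and non-negative multiples, but no infima or suprema. It is shown that the algebraic laws established by Hamel and Schrage do not imply all of them, and that they do so after one equation has been added. Without the multiples, the resulting calculus is finite. For expressions built only from variables and the two additions, a lower bound is given. Every set of valid inequalities of this kind which yields all valid equations of this kind by substitution, monotonicity and transitivity has $N^{\Theta(N)}$ members of length at most $N$, and it does not belong to NP unless NP $=$ coNP. In particular, the identities of the two additions have no finite basis.
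\end{abstract}

\section{Motivation and bibliographical comments}

Anyone who works with improper functions has to add $+\infty$ and $-\infty$. Moreau (see \cite{Moreau}) did this with two additions on $\OLR=\R\cup\{\pm\infty\}$. We write $\oplus$ for the inf-addition and $\otimes$ for the sup-addition. Both are the usual addition, except that
\[
(+\infty)\oplus(-\infty)=+\infty, \qquad (+\infty)\otimes(-\infty)=-\infty .
\]
Hamel and Schrage \cite{HS} treated the matching differences as residuations and developed a calculus for them. A recent account based on Dedekind cuts is \cite{Hamel}. The purpose of such a calculus is to replace the inspection of cases. So one may ask whether its laws imply every inequality which holds identically in $\OLR$, and whether the differences are needed if one only cares about sums. This note answers both questions.

First, the laws of \cite{HS}, listed as (R1)--(R4) below, fall short by exactly one equation, namely
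\begin{equation}
x\oplus(x\otimes y)=x\otimes(x\oplus y). \tag{B}
\end{equation}
Example \ref{ExChain} is an order complete chain which satisfies (R1)--(R4) and violates (B). By theorem \ref{ThmComplete}, adding (B) yields all valid inequalities between sums, differences and non-negative multiples. If the multiples are left out, the list of rules is finite.

Secondly, no comparable list exists in the language of the two additions alone. By theorem \ref{ThmLower}, a list which yields the valid equations in this language needs at least $N^{N/10}$ rules of length at most $N$, for all large $N$. This is optimal up to the constant in the exponent. Moreover, unless NP $=$ coNP, its members cannot be recognized in nondeterministic polynomial time. Thus, passing through differences turns the equations between sums into consequences of a few rules, although these equations contain no differences.

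The closest earlier results belong to logic. The map $x\mapsto e^x/(1+e^x)$ turns $\otimes$ into the cross ratio uninorm, whose logic was axiomatized and shown to be coNP-complete by Gabbay and Metcalfe \cite{GM}. Their system involves minimum and maximum, and finite axiomatizability need not pass to a smaller language. The three values $-\infty,0,+\infty$ were treated by Soboci\'nski \cite{Sob}. Proposition \ref{PropIdem} is a version of his theorem, for which we include a proof. For two semilattice operations, (B) is known as Birkhoff's equation \cite{HR}, and chains like the one in example \ref{ExChain} occur in Jenei's structure theory \cite{Jenei}.

The complexity part of the lower bound is modeled on work of Das and Stra{\ss}burger \cite{DS}. They proved that the Boolean inferences with no variable repeated on either side have no complete polynomial time system of such rules unless NP $=$ coNP. We borrow their plan of showing that suitable derivations are short. Their estimate relies on the absence of repeated variables, whereas our equations need repetitions, so the argument is different. It also gives the unconditional count. Finally, max-plus arithmetic is known to have no finite basis \cite{AEI}, already for finite numbers. Here the two operations agree on $\R$, and the obstruction comes from the infinite elements alone.

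Two restrictions should be kept in mind. Infima and suprema are not among the operations considered. The lower bound concerns rules without premises, and it is not claimed for a language with fractional multiples.

\section{Basic rules from residuation theory}

We write $\bar x$ for $(-1)x$ and use $0\cdot(\pm\infty)=0$. By \cite[proposition 3.5]{HS}, the inf-difference and the sup-difference of $x$ and $y$ are $x\otimes\bar y$ and $x\oplus\bar y$. Conversely, $\bar y$ is either difference of $0$ and $y$. Hence no extra symbols for differences are required.

\begin{definition}
A term is built from variables and the constants $0,\pm\infty$ by means of $\oplus$, $\otimes$, $x\mapsto\bar x$ and $x\mapsto\alpha x$ for real $\alpha\geq0$. It is scalar-free if the last kind of operation does not occur, and additive if it contains only variables, $\oplus$ and $\otimes$.

A rule is a formal inequality $u\leq v$ between terms, and an equation stands for two rules. A rule is valid if it is true for all values of its variables in $\OLR$. It is derivable from a set of rules if it can be obtained from them by reflexivity, transitivity, substitution of terms for variables, and monotonicity: $x\mapsto\bar x$ reverses inequalities, and the other operations preserve them. Derivations from scalar-free or additive rules use terms of the same kind.
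\end{definition}

The following valid rules express the structure found in \cite[section 3]{HS}: a monoid, a duality, residuation and a multiplication by $\alpha,\beta\geq0$.
\begin{itemize}
\item[(R1)] $(x\otimes y)\otimes z=x\otimes(y\otimes z)$, \ $x\otimes y=y\otimes x$, \ $x\otimes0=x$.
\item[(R2)] $\bar{\bar x}=x$, \ $\overline{x\oplus y}=\bar x\otimes\bar y$, \ $\bar0=0$, \ $\overline{-\infty}=+\infty$, \ $-\infty\leq x$.
\item[(R3)] $(x\oplus\bar y)\otimes y\leq x\leq(x\otimes y)\oplus\bar y$.
\item[(R4)] $1x=x$, \ $0x=0$, \ $\alpha(\beta x)=(\alpha\beta)x$, \ $(\alpha+\beta)x=\alpha x\otimes\beta x$, \ $\alpha(x\otimes y)=\alpha x\otimes\alpha y$, \ $\alpha\bar x=\overline{\alpha x}$.
\end{itemize}

A \emph{model} is a partially ordered set with operations which have the stated monotonicity and satisfy (R1)--(R4). In the scalar-free case, the multiplication and (R4) are omitted. The terms modulo mutual derivability form a model. Therefore, a rule is derivable from (R1)--(R4) and some further rules if and only if it holds in all models which satisfy these further rules. The same is true in the scalar-free case.

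By (R2), a model is also a commutative monoid under $\oplus$, with neutral element $0$. We set
\[
\top_x=x\oplus\bar x, \qquad \bot_x=x\otimes\bar x .
\]
These elements are negatives of each other, and they do not change if $x$ is replaced by $\bar x$.

\begin{proposition}\label{PropBasic}
In every model,
\\
(a) $x\otimes y\leq z$ if and only if $x\leq z\oplus\bar y$,
\\
(b) $\bot_x\leq0\leq\top_x$, \ $x\otimes y\leq x\oplus y$ \ and \ $(-\infty)\otimes x=-\infty$,
\\
(c) $x\otimes\top_x=x=x\oplus\bot_x$ \ and \ $\top_x\otimes\top_x=\top_x$,
\\
(d) $\top_x\leq\top_{x\otimes y}$ \ and \ $\top_x\leq\top_{x\oplus y}$.
\end{proposition}

{\sc Proof.} Part (a) follows from (R3) and monotonicity. Applied to $\bar x\leq0\oplus\bar x$, it gives $\bot_x\leq0$, hence $0\leq\top_x$. Applied to $x\otimes y\otimes\bar y\leq x$ and to $-\infty\leq(-\infty)\oplus\bar x$, it gives the rest of (b).

By (b) and (R3), $x\leq x\otimes\top_x\leq x$. Taking negatives in this equation for $\bar x$ yields $x\oplus\bot_x=x$. From $\top_x\otimes\top_x\otimes x=x$ and (a) we get $\top_x\otimes\top_x\leq\top_x$, and the converse follows from (b).

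Finally, (a) turns $\top_x\otimes(x\otimes y)=x\otimes y$ into the first part of (d). The second part is the first one for $\bar x,\bar y$. \pend

\section{A complete calculus}

\subsection{The missing rule}

Equation (B) is valid: both sides equal $x$ if $x$ is infinite, and $2x+y$ if $x$ is real. However, it is not derivable from (R1)--(R4).

\begin{example}\label{ExChain}\rm
Let $W$ be the complete chain obtained from $\OLR$ by replacing zero with three elements $0^-<0<0^+$. Identify $W\setminus\{0,0^+\}$ with the monoid $(\OLR,\otimes)$, with $0^-$ in the role of the real number zero. Adjoin first $0^+$ and then $0$ as a new neutral element. Let $x\mapsto\bar x$ be the reflection of $W$, which exchanges $0^-$ and $0^+$, and define $\oplus$ by (R2). Positive scalars fix $0^-,0,0^+$ and act as usual elsewhere, and $0x=0$. Then (R1), (R2) and (R4) hold. Moreover,
\[
x\otimes y\leq0 \quad\Longleftrightarrow\quad x\leq\bar y .
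\]
Indeed, $\{0^-,0,0^+\}$ is a copy of $\{-\infty,0,+\infty\}$, where this is true. If $x$ or $y$ lies outside this set, then either $x=\bar y$ and $x\otimes y\in\{0^-,-\infty\}$, or both sides are decided as in $\OLR$. It follows that
\[
x\otimes y\leq z \;\Longleftrightarrow\; x\otimes y\otimes\bar z\leq0 \;\Longleftrightarrow\; x\leq z\oplus\bar y ,
\]
which implies (R3) and the monotonicity of both additions. Thus $W$ is an order complete model. For $x=1$, $y=-2$, the left hand side of (B) is $1\oplus(-1)=0^+$, and the right hand side is $1\otimes(-1)=0^-$.
\end{example}

\begin{theorem}\label{ThmComplete}
A rule is valid if and only if it is derivable from (R1)--(R4) and (B). A scalar-free rule is valid if and only if it is derivable from the finitely many rules (R1)--(R3) and (B).
\end{theorem}

For the rest of this section, $W$ is a model which satisfies (B). We have to show that all valid rules hold in $W$.

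\subsection{Idempotent elements}

With $y=0$, (B) reads $x\oplus x=x\otimes x$. Hence
\[
E=\{x\in W\colon x\otimes x=x\}
\]
is closed under $\otimes$, $\oplus$ and $x\mapsto\bar x$. By proposition \ref{PropBasic}, it contains $0$, $\pm\infty$ and all $\top_x$, $\bot_x$. For $W=\OLR$, it is the set
\[
S=\{-\infty,0,+\infty\}.
\]

\begin{proposition}\label{PropIdem}
A scalar-free rule which holds in $S$ also holds in $E$.
\end{proposition}

{\sc Proof.} By proposition \ref{PropBasic} (a), we may assume that the rule is $0\leq t$. Suppose that, for some values of the variables in $E$, the term $t$ has a value $e$ with $0\not\leq e$. Set $\bot=\bot_e$, $\top=\top_e$ and
\[
I=\{x\in E\colon\bot\leq x\leq\top\}.
\]
This set contains $0$ and is closed under $\otimes$, $\oplus$ and $x\mapsto\bar x$. For $x\in E$, the inequality $x\otimes x\leq x$ gives $x\leq\top_x$, and the same argument for $\bar x$ gives $\bot_x\leq x$. So, by proposition \ref{PropBasic} (d), the values of all subterms of $t$ lie in $I$. Since $\bot\otimes\top=\bar e\otimes e\otimes\top=\bot$, we have $\bot\otimes x=\bot$ for all $x\in I$.

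Note that $\bar e\neq\bot$ because $\bar e\not\leq0$. Also $0\neq\bot$, since otherwise $I=\{0\}$ and $e=0$. By Zorn's lemma, $\{0,\bar e\}$ extends to a submonoid $F$ of $(I,\otimes)$ which is maximal among those omitting $\bot$. For $x\in I$, the set $F\cup(x\otimes F)$ is again a submonoid, so
\[
x\notin F \quad\Longleftrightarrow\quad \exists f\in F\colon x\otimes f=\bot .
\]
Consequently, $F$ is an upper set in $I$, and $x\otimes y\in F$ holds if and only if $x,y\in F$. Moreover, $x\otimes f=\bot\leq0$ implies $f\leq\bar x$. Thus $F$ contains at least one of $x,\bar x$, and we may define $h\colon I\to S$ by
\[
h(x)=\left\{\begin{array}{ccl}
-\infty&:&x\notin F,\\ 0&:&x,\bar x\in F,\\ +\infty&:&\bar x\notin F.
\end{array}\right.
\]
This map preserves $0$ and negatives. It also preserves $\otimes$, and hence $\oplus$. This is clear if $x\notin F$ or $y\notin F$. For $x,y\in F$, it means that $\bar x\oplus\bar y\in F$ if and only if $\bar x,\bar y\in F$, which follows from
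\[
\bar x\otimes\bar y\leq\bar x\oplus\bar y, \qquad
(\bar x\oplus\bar y)\otimes y\leq\bar x, \qquad
(\bar x\oplus\bar y)\otimes x\leq\bar y .
\]
If $t$ contains an infinite constant, then $-\infty\in I$, so $\bot=-\infty$ and $h$ preserves $\pm\infty$ as well. Therefore $h(e)$ is a value of $t$ in $S$. But $e\otimes\bar e=\bot$ gives $h(e)=-\infty$, a contradiction. \pend

\subsection{Infinite and finite parts}

For $x\in W$, define
\[
\lambda(x)=x\otimes\bot_x, \qquad c(x)=x\oplus\lambda(\bar x).
\]
In $\OLR$, these are $\lambda(x)=x$, $c(x)=0$ for real $x$ and $\lambda(x)=-\infty$, $c(x)=x$ for infinite $x$. We say that $x$ divides $y$ if $y=x\otimes z$ for some $z\in W$.

\begin{proposition}\label{PropC}
The map $c$ sends $W$ into $E$, fixes the elements of $E$ and preserves $\otimes$, $\oplus$ and negatives. If the multiplication is present, then $c(\alpha x)=c(x)$ for $\alpha>0$.
\end{proposition}

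{\sc Proof.} Using (B) with $y=\bar x\otimes\bar x=\bar x\oplus\bar x$, we obtain
\begin{equation}\label{EqC}
c(x)=x\otimes(\top_x\oplus\bar x).
\end{equation}
Taking negatives gives $\overline{c(x)}=\bar x\oplus\lambda(x)=c(\bar x)$. A second application of (B) yields
\[
x\otimes c(x)=x\otimes\bigl(x\oplus\lambda(\bar x)\bigr)
=x\oplus(x\otimes\bar x\otimes\bot_x)=x\oplus\bot_x=x .
\]
Together with \eqref{EqC}, this shows that $c(x)\in E$ and that $x$ and $c(x)$ divide each other.

If $e,f\in E$ divide each other, then $e=e\otimes f=f$. So $c(x)$ is the only element of $E$ which divides $x$ and is divided by $x$. Hence $c$ fixes $E$ and preserves $\otimes$, and therefore also $\oplus$.

Finally, choose an integer $n>\max\{\alpha,1/\alpha\}$. By (R4), each of $x$ and $\alpha x$ divides the $n$-fold $\otimes$-sum of the other. Thus $c(x)$ and $c(\alpha x)$ divide each other. \pend

\begin{proposition}\label{PropLambda}
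For $x,y\in W$,
\\
(a) $\lambda(x)\otimes\lambda(\bar x)=\bot_x$,
\\
(b) $\lambda(x\otimes y)=\lambda(x)\otimes\lambda(y)=\lambda(x\oplus y)$,
\\
(c) $\lambda(x)\in E$ implies $x=c(x)$.
\end{proposition}

{\sc Proof.} Part (a) holds because $\bot_x\in E$. It says that $\lambda(x)$ and $\lambda(\bar x)$ are inverse to each other in the monoid $W\otimes\bot_x$, whose neutral element is $\bot_x$.

(b) The equation $\bot_{x\otimes y}=\bot_x\otimes\bot_y$ holds in $S$, where both sides are $-\infty$ unless $x=y=0$. By proposition \ref{PropIdem}, it holds in $E$. For arbitrary $x,y\in W$, both sides lie in $E$. By proposition \ref{PropC}, they do not change if $x,y$ are replaced by $c(x),c(y)$. Thus the equation holds in $W$, which proves the first part of (b).

It also gives $\bot_{x\oplus y}=\bot_{\bar x\otimes\bar y}=\bot_x\otimes\bot_y$. In the monoid $W\otimes\bot_x\otimes\bot_y$, both $\lambda(x\oplus y)$ and $\lambda(x)\otimes\lambda(y)$ are inverse to $\lambda(\bar x\otimes\bar y)=\lambda(\bar x)\otimes\lambda(\bar y)$. Hence they coincide.

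(c) An invertible idempotent of a monoid is its neutral element. So $\lambda(x)=\lambda(\bar x)=\bot_x$, and $c(x)=x\oplus\bot_x=x$. \pend

\subsection{Completeness}

{\sc Proof of theorem \ref{ThmComplete}.} Derivable rules are valid. For the converse, it suffices to consider a valid rule $0\leq t$. In every model, $\alpha0=\alpha(0x)=0$, and a positive scalar acts as an order automorphism, so it fixes $\pm\infty$. Using (R2) and (R4), we may therefore assume that $t$ is built by $\oplus$ and $\otimes$ from constants and pieces $\alpha x$, $\overline{\alpha x}$, where $x$ is a variable and $\alpha>0$. In the scalar-free case, the pieces are $x$ and $\bar x$.

Fix values of the variables in $W$, and let $e$ be the value of $t$. By proposition \ref{PropLambda} (b), $\lambda(e)$ is the $\otimes$-sum of the values of $\lambda$ at all constants and pieces. We claim that $\lambda(e)\in E$.

If an infinite constant occurs, then $\lambda(e)=-\infty$. Otherwise, $t$ is a linear form on real arguments. Being non-negative, this form vanishes. So, for each variable $x$, the coefficients of the pieces $\alpha x$ and those of the pieces $\overline{\alpha x}$ have the same sum $\gamma$. By (R4), these pieces contribute
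\[
\lambda(\gamma x)\otimes\lambda(\overline{\gamma x})=\bot_{\gamma x}\in E .
\]
In the scalar-free case, the pieces $x$ and $\bar x$ can be paired off, and they contribute $\bot_x$. This proves the claim.

Proposition \ref{PropLambda} (c) now gives $e=c(e)$. Let $t_0$ be the term $t$ with all coefficients erased. By proposition \ref{PropC}, $c(e)$ is a value of $t_0$ in $E$. In $S$, the terms $t_0$ and $t$ agree, so $0\leq t_0$ holds there. Proposition \ref{PropIdem} yields $0\leq e$. \pend

\section{The two additions alone}

\subsection{The lower bound}

From now on, terms are additive. We view them as binary trees, and the length of a term is the number of its leaves. We write $u\equiv v$ if $u$ and $v$ differ only by the associative and commutative laws. The elements of $S$ are abbreviated to $-,0,+$. In $S$, a term vanishes only if all its variables do, and it can have the value $+$ or $-$ only if one of its variables has that value. Setting a variable to $0$ has the effect of deleting its leaves.

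\begin{proposition}\label{PropBalanced}
An additive rule is valid if and only if it holds in $S$ and each variable occurs equally often on both sides.
\end{proposition}

{\sc Proof.} On real arguments, both sides are linear forms whose coefficients count the occurrences. This gives the necessity, and the sufficiency for real arguments. If a variable of both sides is infinite, then both sides are infinite, and they do not change when the real arguments are replaced by $0$. \pend

The length of a valid additive rule is the common length of its sides. The variables of a rule are named $x_1,x_2,\ldots$ in the order of their first appearance, so renamings are not counted as different rules.

\begin{theorem}\label{ThmLower}
Let $\mathcal R$ be a set of valid additive rules from which all valid additive equations are derivable.
\\
(a) For all sufficiently large $N$, the set $\mathcal R$ contains at least $N^{N/10}$ rules of length at most $N$. Moreover, the number of variables in its rules is unbounded.
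\\
(b) If $\mathcal R$ belongs to {\rm NP}, then {\rm NP} $=$ {\rm coNP}.
\end{theorem}

There are at most $(8k)^k$ terms of length $k$ in $x_1,\ldots,x_k$. Hence, for large $N$, there are at most $N^{3N}$ valid additive rules of length at most $N$, and only the constant in the exponent of (a) can be improved.

For the proof, we construct equations whose two sides are, up to $\equiv$, the only terms for the function they describe. Such an equation cannot be split into easier steps.

\subsection{A family of equations}

An \emph{instance} consists of a finite set $Y$ of variables and two families $\mathcal C,\mathcal D$ of non-empty subsets of $Y$. A \emph{solution} is a map $Y\to\{-,+\}$ which takes the value $+$ somewhere on each $C\in\mathcal C$ and the value $-$ somewhere on each $D\in\mathcal D$. Solvability is NP-complete, since the case $\mathcal C=\mathcal D$ is the set splitting problem \cite[problem SP4]{GJ}.

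Given an instance, take new variables $a,b,z,p_0,p_*,q_*,p_C,q_D$ and form the \emph{blocks}
\begin{align*}
P_C&=(p_C\otimes a)\oplus\bigoplus_{y\in C}y, & P_*&=(p_*\otimes b)\oplus z, & P_0&=p_0\oplus(a\otimes b),\\
Q_D&=(q_D\oplus b)\otimes\bigotimes_{y\in D}y, & Q_*&=(q_*\oplus a)\otimes z .
\end{align*}
The variables $p_0,p_*,p_C$ and $q_*,q_D$ are called $p$-\emph{tags} and $q$-\emph{tags}. All blocks except $P_0$ are \emph{ordinary}. An ordinary block has a tag, a \emph{guard} ($a$ or $b$) and \emph{body variables} from $Y\cup\{z\}$. Define
\[
s=\Bigl(P_0\otimes P_*\otimes\bigotimes_{C\in\mathcal C}P_C\Bigr)\oplus Q_*\oplus\bigoplus_{D\in\mathcal D}Q_D ,
\]
and let $t$ be the same term with $P_0'=p_0\oplus(a\oplus b)$ in place of $P_0$. Counting the signs $\oplus$ shows that $s\not\equiv t$.

\begin{proposition}\label{PropReduction}
The rule $s\leq t$ is valid. The rule $t\leq s$ is valid if and only if the instance has no solution.
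\end{proposition}

{\sc Proof.} The first claim follows from $a\otimes b\leq a\oplus b$. For the second, proposition \ref{PropBalanced} allows us to work in $S$. Suppose that $s\neq t$ at some point. Then $\{a,b\}=\{-,+\}$, no ordinary $P$-block is $-$, and no $Q$-block is $+$. If $a=+$ and $b=-$, then $P_*$ forces $z=+$ while $Q_*$ forces $z=-$. Thus $a=-$ and $b=+$. Now each $C$ contains a variable with value $+$, and each $D$ one with value $-$. Replacing zeros arbitrarily gives a solution.

Conversely, extend a solution by $a=-$, $b=+$, and let $z$ and all tags be $0$. Then the ordinary $P$-blocks and $P_0'$ are $+$, whereas the $Q$-blocks and $P_0$ are $-$. So $s=-$ and $t=+$. \pend

\subsection{Rigidity}

A term is \emph{read-once} if no variable is repeated in it. Two of its variables are \emph{joined} by the operation at the root of the smallest subterm containing both. If one of them is $+$, the other is $-$ and all further variables are $0$, then the value of the term is $+$ for a join by $\oplus$ and $-$ for a join by $\otimes$. A read-once term is determined up to $\equiv$ by its variables and their joins (see the appendix).

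\begin{proposition}\label{PropRigid}
If $w$ is additive and $w=s$ is valid, then $w\equiv s$ or $w\equiv t$.
\end{proposition}

{\sc Proof.} \emph{Step 1: the tags.} Each variable occurs in $w$ as often as in $s$, that is, once for each block containing it. In particular, each tag occurs once. Deleting all other leaves from $w$ gives a read-once term with the same values as $(\bigotimes p)\oplus\bigoplus q$, where $p$ and $q$ run through the $p$-tags and the $q$-tags. So these two terms are related by $\equiv$.

For a block $B$, let $w_B$ be the largest subterm of $w$ which contains the tag of $B$ and no other tag. These subterms are disjoint, and the sibling of $w_B$ contains a tag. Since there are at least two $p$-tags, the operation directly above $w_B$ is $\otimes$ for a $P$-block and $\oplus$ for a $Q$-block. This implies:
\begin{itemize}
\item[$(*)$] Let all other tags be non-zero. If changing the tag of a $P$-block $B$ moves $w_B$ from $0$ to $+$, then $w$ does not change. The same holds for a $Q$-block and a move from $0$ to $-$.
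\end{itemize}

\emph{Step 2: tests.} Let $B$ be an ordinary $P$-block with tag $p$, guard $g$ and a body variable $y$. We use the following tests, in which the variables of $B$ that are not mentioned are $0$.
\begin{itemize}
\item[(T1)] $y=-$, and $p$ moves from $0$ to $+$.
\item[(T2)] $y=-$, $g=+$, and $p$ moves from $0$ to $-$.
\item[(T3)] $g=+$, and $p$ moves from $0$ to $-$.
\end{itemize}
Outside $B$, the $p$-tags are $+$, the $q$-tags are $-$, and the other guard is $0$. The body variables outside $B$ are $0$ in (T1) and $-$ in (T2), (T3). Then all other $P$-blocks are $+$. All $Q$-blocks are $-$, because a $Q$-block with guard $g$ shares no body variable with $B$. In each test, $B$ changes its sign. Hence $s$ changes, and so do $w$ and $w_B$.

For a $Q$-block $B$, we use (T1)--(T3) with $+$ and $-$ exchanged. Outside $B$, all tags are $-$ and all further variables are $0$. Then $P_0$ and the other $Q$-blocks are $-$, so again $s$, $w$ and $w_B$ change.

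The test for $P_0$ is the following.
\begin{itemize}
\item[(T0)] One of $a,b$ is $-$, the other is $0$, and $p_0$ moves from $0$ to $+$.
\end{itemize}
Here the other $p$-tags and all body variables are $+$, and the $q$-tags are $-$. Then $s$ moves from $-$ to $+$.

\emph{Step 3: the variables of $w_B$.} Let $B$ be an ordinary $P$-block. If $y$ did not occur in $w_B$, then (T1) would move $w_B$ from $0$ to $+$, contrary to $(*)$. The dual argument applies to $Q$-blocks. This accounts for all occurrences of body variables in $w$. Hence each $w_B$, including $w_{P_0}$, contains exactly the body variables of $B$.

In (T2), $w_B$ is non-zero before and after the move, since it contains $y$. As it changes and is monotone, it has the value $+$ at $p=0$. The only variable which can supply this value is $g$, so $g$ occurs in $w_B$. Again, $Q$-blocks are dual. Finally, (T0) and $(*)$ show that $a$ and $b$ occur in $w_{P_0}$.

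Now all leaves of $w$ are accounted for. Each $w_B$ is a read-once term in the variables of $B$, and
\begin{equation}\label{EqShape}
w\equiv\Bigl(\bigotimes_P w_P\Bigr)\oplus\bigoplus_Q w_Q ,
\end{equation}
where $P$ and $Q$ run through the $P$-blocks and the $Q$-blocks.

\emph{Step 4: the joins.} Let $B$ be an ordinary $P$-block. In (T1), $w_B$ moves from $-$ to $+$, so $p$ and $y$ are joined by $\oplus$. In (T2), it starts at $+$, so $g$ and $y$ are joined by $\oplus$. In (T3), it moves from $+$ to $-$, so $p$ and $g$ are joined by $\otimes$. The dual statements hold for $Q$-blocks. Likewise, (T0) shows that $p_0$ is joined by $\oplus$ to $a$ and to $b$. Hence $w_{P_0}\equiv P_0$ or $w_{P_0}\equiv P_0'$.

It remains to consider two body variables $y,y'$ of a block $B$. Set $y=+$ and $y'=-$, give the tags outside $B$ their values from the tests for $B$, and set everything else to $0$. If $B$ is a $P$-block, the joins found so far show that all other $w_P$ are $+$ and all $w_Q$ are $-$. If $B$ is a $Q$-block, they show that $w_{P_0}$ and all other $w_Q$ are $-$. In both cases, \eqref{EqShape} gives $w_B=w=s=B$ at this point. So $y,y'$ are joined in $w_B$ as in $B$. Thus $w_B\equiv B$ for all ordinary blocks, which completes the proof. \pend

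\subsection{Proof of the lower bound}

A rule $l\leq r$ \emph{rewrites} $u$ into $v$ if $u=U[l\sigma]$ and $v=U[r\sigma]$ as terms, where $\sigma$ is a substitution and $U$ is a term with one empty place. An additive rule $u\leq v$ is derivable from $\mathcal R$ if and only if a finite chain of rewritings leads from $u$ to $v$. Indeed, the pairs connected by such chains are closed under all the principles of derivation.

\begin{proposition}\label{PropStep}
Let $\mathcal R$ be as in theorem \ref{ThmLower}. An instance has no solution if and only if a single rule of $\mathcal R$ rewrites some $t'\equiv t$ into some $s'\equiv s$. The length of this rule is at most that of $t$.
\end{proposition}

{\sc Proof.} Such a rewriting shows that $t\leq s$ is valid, so there is no solution. Conversely, if there is no solution, then $t=s$ is valid, and a chain leads from $t$ to $s$. For each member $w$ of the chain, $t\leq w\leq s$ is valid. By proposition \ref{PropRigid}, $w\equiv t$ or $w\equiv s$. Some step passes from the first class to the second. The statement about the length is clear. \pend

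{\sc Proof of theorem \ref{ThmLower} (b).} Given an instance, guess $t'$, $s'$, a rule, $U$, $\sigma$ and a certificate for the membership of the rule in $\mathcal R$. All of these have polynomial size. The relation $\equiv$ can be tested in polynomial time by removing redundant brackets and sorting. By proposition \ref{PropStep}, the coNP-complete set of unsolvable instances belongs to NP. \pend

{\sc Proof of theorem \ref{ThmLower} (a).} \emph{Step 1: many instances.} For $n\geq2$, let $Y=\{y_1,\ldots,y_{2n+1}\}$ and start with the sets
\[
K_1=\{y_1\}, \qquad K_j=\{y_{j-1},y_j\}\quad(2\leq j\leq2n+1), \qquad K_{2n+2}=\{y_{2n+1}\}.
\]
For each $i=2,\ldots,n$, add one of $y_1,y_3,\ldots,y_{2i-3}$ to $K_{2i}$. Let $\mathcal C$ consist of the sets with odd index and $\mathcal D$ of those with even index. This gives $(n-1)!$ instances, and for each of them $t$ has length $9n+14$. Each variable of $Y$ lies in exactly one member of $\mathcal C$ and in at least one member of $\mathcal D$.

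There is no solution, since $K_1,K_2,\ldots$ successively force $y_1=+$, $y_2=-$, \ldots, $y_{2n+1}=+$, which violates $K_{2n+2}$. A solution exists after removing any $K_{2i}$: give $y_j$ the sign just listed if $j<2i$, and the opposite sign otherwise.

No renaming of variables turns one of these instances into another. Indeed, $K_1$ is the only singleton in $\mathcal C$. For $2\leq j\leq2n+1$, the set $K_j$ is the only non-singleton with exactly one element outside $\{y_1,\ldots,y_{j-1}\}$. So the numbering can be recovered.

\emph{Step 2: the rule must connect all occurrences of a variable.} Fix one of the instances. Proposition \ref{PropStep} gives a rule $l\leq r$ in $\mathcal R$ with $t'=U[l\sigma]$ and $s'=U[r\sigma]$. Replace the leaves of $U$ and of the terms $\sigma(x)$, where $x$ runs through the variables of $l$, by pairwise different new variables. We call each of them a \emph{copy} of the variable it replaces. The result is a valid rule $\tilde t\leq\tilde s$ with the same trees as $t'$ and $s'$.

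Let $y\in C\in\mathcal C$, and let $\tilde y$ be the copy of $y$ in the block $P_C$ of $\tilde t$. We claim that $y$ has no other copy. Since both sides have the same variables, it suffices to look at $\tilde s$.

Suppose that the block $P_C$ of $\tilde s$ contains another copy of $y$. Set $\tilde y=+$. Give the value $-$ to the copies of $p_C$ and of the $q$-tags, the value $+$ to those of the other $p$-tags, and $0$ to everything else. Then $\tilde t=+$ and $\tilde s=-$, a contradiction.

Suppose that a block $Q_D$ of $\tilde s$ contains a copy $\hat y\neq\tilde y$ of $y$. Take a solution of the instance without $D$, extended by $a=-$, $b=+$ and zeros. Give each copy the value of its original, except that $\hat y=-$. As $\hat y$ does not occur in the $P$-blocks of $\tilde t$, these are all $+$, so $\tilde t=+$. In $\tilde s$, the block $P_0$ and all $Q$-blocks are $-$, so $\tilde s=-$. This contradiction proves the claim.

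\emph{Step 3: counting.} The only copy of $y$ occurs at least twice in $\tilde t$, so it does not come from $U$. It comes from a leaf of $\sigma(x_y)$ for one variable $x_y$ of $l$, and the occurrences of $y$ in $t'$ correspond to those of $x_y$ in $l$. The term $\sigma(x_y)$ is repeated in $t'$, so it contains no tag. Every subterm of $t'$ lies inside a block or consists of whole blocks. Thus $\sigma(x_y)$ is a tag-free subterm both of a block $P_C$ and of a block $Q_D$. The former excludes $\otimes$ and the latter excludes $\oplus$. Hence $\sigma(x_y)=y$.

In particular, $l$ has at least $2n+1$ variables. Moreover, deleting from $l$ all variables except the $x_y$ gives, up to renaming and $\equiv$, the term
\[
\Bigl(\bigotimes_{C\in\mathcal C}\bigoplus_{y\in C}y\Bigr)\oplus\bigoplus_{D\in\mathcal D}\bigotimes_{y\in D}y .
\]
The first summand is the only one containing $\oplus$, so this term determines $\mathcal C$ and $\mathcal D$ up to renaming. By step 1, the instance is therefore determined by the rule together with a subset of its variables. There are at most $2^{9n+14}$ such subsets. Hence $\mathcal R$ contains at least
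\[
(n-1)!\;2^{-9n-14}
\]
rules of length at most $9n+14$. For $n=\lfloor(N-14)/9\rfloor$, this number is $N^{(1/9-o(1))N}$. \pend

\begin{remark}\rm
An equational basis of the algebra $(\OLR,\oplus,\otimes)$, read as a set of pairs of rules, satisfies the assumption of theorem \ref{ThmLower}. So this algebra has no basis in finitely many variables. Also, by propositions \ref{PropBalanced} and \ref{PropReduction}, the validity of additive equations is coNP-complete. Nevertheless, by theorem \ref{ThmComplete}, all valid additive equations follow from (R1)--(R3) and (B).
\end{remark}

\begin{remark}\rm
The number of variables remains unbounded if the constants $0,\pm\infty$ are admitted in the rules and derivations. Indeed, all members of a chain between additive terms vanish at the zero argument, so they contain no infinite constant. Erase the zeros in the chain. Each step then becomes trivial or a rewriting by a valid additive rule, obtained from the original one by erasing zeros and some variables. Theorem \ref{ThmLower} applies to the set of these additive rules. The count in (a) and statement (b) are claimed only for rules without constants.
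\end{remark}

\section{Appendix}

We recall why a read-once term is determined up to $\equiv$ by its variables and their joins; compare \cite[proposition 3.5]{DS}. Let $u$ be read-once with at least two variables, and consider the graph of the pairs joined by $\otimes$. If the root of $u$ is $\otimes$, this graph is connected. If the root is $\oplus$, then $u\equiv u_1\oplus\cdots\oplus u_k$ with $k\geq2$, where each $u_i$ is a variable or has the root $\otimes$. The sets of variables of the $u_i$ are then the connected components of the graph. The same holds with the two operations exchanged. Thus the joins determine the root and the sets of variables of the summands, and the claim follows by induction.

\end{document}
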